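\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\ground}{\mathsf{Ground}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the Expressive Maximality of Finitely Recursive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Finitely recursive programs} are logic programs with function symbols
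whose inconsistency under the stable model semantics is semidecidable. We study
how far this result can be extended among finite disjunctive programs over a
fixed infinite Herbrand universe, and prove the following. (i) If a class of
programs is closed under adding denials and choice rules for new predicates,
and has semidecidable inconsistency, then its members can be effectively
translated into normal finitely recursive programs. The translation uses
auxiliary predicates and is bijective on stable models. (ii) Take infinitely
many copies of any one program. Their consistency under such additions is
hyperarithmetical if the stable models of the program form a compact set, and
$\Sigma^1_1$-complete otherwise. (iii) For nonempty classes closed under these
additions, under taking copies, and under making rules and facts optional,
consistency is either co-r.e.-complete or $\Sigma^1_1$-complete. We describe
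the largest class of the first kind. Examples show that (i) fails if auxiliary
predicates are forbidden, if choice rules are restricted to unary predicates,
or if predicates may be hidden from the denials.
\end{abstract}

\section{Introduction}

Function symbols let Answer Set Programming deal with time, lists and other
infinite domains. Their cost is high: deciding whether a finite program has a
stable model is $\Sigma^1_1$-complete \cite{MNR94}, so neither consistency nor
inconsistency admits a complete proof procedure.

Restrictions on recursion remove much of this cost. Building on the finitary
programs of \cite{Bon04}, Baselice, Bonatti and Criscuolo \cite{BBC09} studied
the \emph{finitely recursive} programs, in which only finitely many atoms are
reachable from any ground atom in the dependency graph. They proved a
compactness theorem for these programs and showed that inconsistency and ground
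skeptical inference are r.e.-complete. A main attraction of the class is that
it tolerates arbitrary denials, including denials with infinitely many
instances.

Other conditions with a similar effect are known, such as the recursive finite
support property \cite{CMR13}, and some of them allow an atom to depend on
infinitely many others. These conditions are sufficient ones. The known
$\Sigma^1_1$ lower bounds \cite{MNR94,CMR13,GCH24}, on the other hand, use
programs designed for the reduction. Between the two lies the question of
whether a more liberal restriction could retain both denials and
semidecidability while expressing something that finitely recursive programs
cannot.

In this paper we prove that it cannot, provided that choice rules are retained
too. Call a \emph{test} a finite set of denials and of choice rules for new
predicates. For finite disjunctive programs over a fixed infinite Herbrand
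universe we obtain three main results.
\begin{enumerate}
\item \emph{Maximality.} Every class that is closed under adding tests and has
semidecidable inconsistency translates effectively into normal finitely
recursive programs. Erasing the auxiliary predicates of the translation is a
bijection between stable models (Corollary~\ref{cor:max}). Nothing is assumed
about how the class is defined or how its proof procedure works.
\item \emph{A gap for each program.} Give every predicate of a program $P$ an
extra argument, so as to obtain infinitely many independent copies of $P$. If
the stable models of $P$ do not form a compact set, then consistency of these
copies with an input test is $\Sigma^1_1$-complete. Otherwise it is
hyperarithmetical (Theorem~\ref{thm:gap}).
\item \emph{A dichotomy for classes.} Suppose that a nonempty class is closed
under tests, under taking copies, and under making rule instances and facts
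optional. Then its consistency problem is co-r.e.-complete or
$\Sigma^1_1$-complete. There is a largest class of the first kind, which we
describe combinatorially (Theorem~\ref{thm:dichotomy}).
\end{enumerate}
Finitely recursive programs are closed under all three operations.

The first result is modelled on Lindstr\"om's characterizations of first-order
logic \cite{Lin69}, and we borrow from abstract model theory the idea that a
failure of compactness lets one express finiteness. The obstacle here is that a
finite test can only exploit a failure of compactness that is witnessed by an
r.e.\ set of formulas. We show that, for the stable models of a finite program,
such a witness exists whenever compactness fails at all. This step needs access
to all the predicates of the program. When some are hidden, we construct two
programs that preserve semidecidability separately, while copies of the two
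together yield $\Sigma^1_1$-completeness.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:tests}
determines what tests can express. The lower bounds are proved in
Section~\ref{sec:lower} and applied to maximality in Section~\ref{sec:max}.
Section~\ref{sec:dichotomy} contains the dichotomy, and
Section~\ref{sec:hidden} the examples with hidden predicates.
Section~\ref{sec:related} compares our results with earlier ones, and
Section~\ref{sec:concl} closes with some open questions.

\section{Preliminaries}\label{sec:prelim}

We fix a finite set of function symbols that contains a constant $0$ and a
symbol $f$ of positive arity. Let $H$ be the set of ground terms. We write
$s(t)$ for $f(t,0,\ldots,0)$ and identify $n\in\N$ with the \emph{numeral}
$s^n(0)$. None of our constructions adds function symbols.

A \emph{program} is a finite set of rules
\[
A_1\vee\cdots\vee A_m\leftarrow L_1,\ldots,L_n \qquad (m>0,\ n\geq 0),
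\]
where the $A_j$ are atoms and each $L_i$ is an atom $A$ or a negated atom
$\naf A$. It is \emph{normal} if $m=1$ in every rule. The head atoms, positive
body atoms and negated atoms of a rule $r$ form the sets $\head(r)$,
$\body^+(r)$ and $\body^-(r)$. The set of instances over $H$ of the rules of
$P$ is $\ground(P)$.

The predicates of $P$ form the set $\pred(P)$. For a finite set $V$ of
predicates, $B(V)$ is the set of ground atoms over $V$, and $B(P)$ abbreviates
$B(\pred(P))$. For $M\subseteq B(P)$, the reduct $P^M$ arises from $\ground(P)$
by dropping the rules with a negated atom in $M$ and erasing the remaining
negative literals. The set $M$ is a \emph{stable model} if it is a minimal
model of $P^M$ \cite{GL91}. The same definition applies to infinite sets of
ground rules. We write $\SM(P)$ for the set of stable models and call $P$
\emph{consistent} if $\SM(P)\neq\emptyset$. For $V\subseteq\pred(P)$ let
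\[
\SM_V(P)=\{M\cap B(V)\mid M\in\SM(P)\}.
\]
A \emph{ground formula} is a finite Boolean combination of ground atoms and
truth constants. It is a \emph{skeptical consequence} of $P$ if it holds in all
stable models of $P$.

We use the splitting theorem \cite{LT94}. Let $U$ be a set of atoms such that
each ground rule with a head atom in $U$ has all its atoms in $U$, and call
these rules the \emph{bottom}. Then the stable models are the sets $I\cup J$,
where $I$ is a stable model of the bottom and $J$ is a stable model of the
other rules after their literals over $U$ have been evaluated in $I$.

The \emph{dependency graph} of $P$ has an edge from each head atom of a ground
rule to each atom of that rule. Edges to positive body atoms are
\emph{positive}. The program is \emph{finitely recursive} if each ground atom
reaches only finitely many atoms in this graph.

\begin{theorem}[\cite{BBC09}, Section 5]\label{thm:bbc}
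There is an algorithm that, given a finitely recursive program, halts iff the
program is inconsistent.\footnote{Grounding over $H$, rather than over the
symbols that occur in the program, is immaterial here: one can add facts, with
a new predicate, that mention all the symbols.}
\end{theorem}

In general, a problem is \emph{semidecidable on a class} $\C$ if some
algorithm, on inputs from $\C$, halts exactly on the positive instances.
Membership in $\C$ need not be decidable. Hardness on $\C$ refers to computable
many-one reductions with values in $\C$.

\begin{definition}
Let $S$ be a set of subsets of $B(V)$. A set $\Gamma$ of ground formulas over
$V$ is \emph{satisfiable in} $S$ if some member of $S$ satisfies it.
\begin{enumerate}
\item $S$ is \emph{compact} if each $\Gamma$ whose finite subsets are all
satisfiable in $S$ is itself satisfiable in $S$.
\item $S$ is \emph{r.e.-compact} if this holds for each r.e.\ set $\Gamma$.
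\item $S$ is \emph{effectively closed} if it is the set of models of an r.e.\
set of ground formulas. An index of that r.e.\ set is an \emph{index} of $S$.
\end{enumerate}
\end{definition}

By propositional compactness, the models of any set of ground formulas form a
compact set. Conversely, a compact $S$ is the set of models of the ground
formulas true throughout $S$. Indeed, if $M$ satisfies these formulas, then
every finite set of literals true in $M$ is satisfiable in $S$, so $M\in S$.

We need three facts of recursion theory \cite{Rog67,Sac90}. As usual, $W_e$ is
the $e$-th r.e.\ set.
\begin{description}
\item[(R1)] The set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete.
\item[(R2)] Whether a primitive recursive tree of finite sequences of natural
numbers has an infinite branch is $\Sigma^1_1$-complete.
\item[(R3)] (Kreisel's selection lemma.) If $R\subseteq\N^2$ is $\Pi^1_1$ and
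$\forall a\,\exists n\,R(a,n)$, then some hyperarithmetical function $b$
satisfies $\forall a\,R(a,b(a))$.
\end{description}

\section{Tests and their expressive power}\label{sec:tests}

In this section we introduce our basic closure condition. Denials are encoded
as in \cite{BBC09}, in a way that preserves finite recursion.

\begin{definition}[Test]
A \emph{test over} $V$ is a finite set of rules consisting of
\begin{enumerate}
\item \emph{choice pairs}
$q(\vec X)\leftarrow\naf\bar q(\vec X)$ and
$\bar q(\vec X)\leftarrow\naf q(\vec X)$, where $\vec X$ is a list of distinct
variables and the \emph{choice predicate} $q$ and its companion $\bar q$ are
new;
\item \emph{denials} $d(\vec X)\leftarrow\naf d(\vec X),L_1,\ldots,L_n$, where
$d$ is new and occurs in no other rule, $\vec X$ lists all the variables of the
rule, and the $L_i$ use only predicates of $V$ and choice predicates.
\end{enumerate}
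A \emph{test for} $P$ is a test over $\pred(P)$. In a union $P\cup T$, the new
predicates of $T$ are always renamed apart from those of $P$. A class is
\emph{closed under tests} if it contains $P\cup T$ whenever it contains $P$ and
$T$ is a test for $P$. A \emph{guess-and-check program} is a test over
$\emptyset$.
\end{definition}

Clearly, the finitely recursive programs are closed under tests. In particular,
guess-and-check programs are normal and finitely recursive.

The \emph{clause} of a denial is the universal closure of
$\neg(L_1\wedge\cdots\wedge L_n)$. Let $T$ be a test over
$V\subseteq\pred(P)$. By the splitting theorem, the stable models of $P\cup T$
are obtained by expanding the stable models of $P$ to the choice predicates in
all the ways that satisfy the clauses. Each $\bar q$ is then the complement of
$q$, and each $d$ is empty.

Let $\Gamma_T$ be the set of ground formulas over $V$ that follow from the
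ground instances of the clauses of $T$. It is r.e., uniformly in $T$. By
propositional compactness, a set $M\subseteq B(V)$ has an expansion satisfying
the clauses iff $M\models\Gamma_T$. Therefore
\begin{equation}\label{eq:test}
P\cup T\text{ is consistent}\iff\Gamma_T\text{ is satisfiable in }\SM_V(P).
\end{equation}

Conversely, every effectively closed condition can be imposed by a test. This
is a version for Herbrand models of finite axiomatizability with additional
predicates \cite{Kle52,CV58}. We give a proof because we need the expansion to
be unique.

\begin{lemma}\label{lem:define}
From $V$ and an index of an effectively closed set $Q$ of subsets of $B(V)$,
one can compute a test $T_Q$ over $V$ with the following property. Whenever
$V\subseteq\pred(P)$, restriction to $B(P)$ is a bijection from
$\SM(P\cup T_Q)$ onto $\{M\in\SM(P)\mid M\cap B(V)\in Q\}$.
\end{lemma}

\begin{proof}
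An \emph{operation} $F$ assigns to each $M\subseteq B(V)$ a function
$F^M\colon H^k\to H$. A \emph{specification} of $F$ is a finite set of
universal sentences without equality, over $V$ and new predicates including
$G_F$, such that each $M$ has exactly one expansion to a Herbrand model of the
sentences, and $G_F$ is the graph of $F^M$ in that expansion. When
specifications are combined, their new predicates are renamed apart. Universal
quantifiers are left implicit.

\emph{Step 1: closure properties.} Take the sentences
\[
\eq(g(\vec X),g(\vec Y))\leftrightarrow\bigwedge_i\eq(X_i,Y_i),
\qquad \neg\eq(g(\vec X),h(\vec Y)),
\]
for all function symbols $g$ and all $h\neq g$. By induction on terms, they
force $\eq$ to be the identity on $H$. Hence the operation given by a term
$t(\vec X)$ is specified by $G_F(\vec X,Z)\leftrightarrow\eq(Z,t(\vec X))$, and
the characteristic function of $p\in V$ is specified by
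\[
G_F(\vec X,Z)\leftrightarrow
\bigl((p(\vec X)\wedge\eq(Z,1))\vee(\neg p(\vec X)\wedge\eq(Z,0))\bigr).
\]
A composition $F=F_0(F_1,\ldots,F_m)$ of specified operations is specified by
adding
\[
\bigwedge_{i=1}^m G_{F_i}(\vec X,Y_i)\rightarrow
\bigl(G_F(\vec X,Z)\leftrightarrow G_{F_0}(\vec Y,Z)\bigr).
\]
Next let $F$ be defined by structural recursion from specified operations
$F_g$, one for each function symbol:
\[
F(g(X_1,\ldots,X_k),\vec W)=F_g(\vec X,F(X_1,\vec W),\ldots,F(X_k,\vec W),\vec W).
\]
Then $F$ is specified by adding, for each $g$,
\[
\bigwedge_{i=1}^k G_F(X_i,\vec W,Y_i)\rightarrow
\bigl(G_F(g(\vec X),\vec W,Z)\leftrightarrow G_{F_g}(\vec X,\vec Y,\vec W,Z)\bigr).
\]
The graph of $F^M$ satisfies these sentences, and induction on the first
argument shows that no other relation does.

Call a numerical function, possibly depending on $M$, \emph{specifiable} if it
is the restriction to numerals of an operation that has a specification.
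Primitive recursion is a special case of structural recursion. So the
specifiable functions include the primitive recursive ones and are effectively
closed under composition and primitive recursion.

\emph{Step 2: coding terms.} Let there be $c$ constants, and let
$g_0,\ldots,g_{m-1}$ be the other function symbols. Number the constants from
$0$ to $c-1$ and put
\[
\#g_j(t_1,\ldots,t_k)=c+j+m\cdot\langle\#t_1,\ldots,\#t_k\rangle,
\]
where $\langle\cdot\rangle\colon\N^k\to\N$ is the iterated Cantor pairing
bijection. Since $\langle\vec n\rangle\geq n_i$ for all $i$ and $c\geq1$,
induction shows that $\#\colon H\to\N$ is a bijection. It has a specification
by structural recursion. So does the operation $\rho$ with
$\rho(f(X_1,\ldots))=s(\rho(X_1))$ and value $0$ on all other terms. This
operation maps $H$ onto the numerals and fixes each numeral. The sentence
\[
G_\rho(X,Y)\rightarrow\bigl(G_F(X,Z)\leftrightarrow G_\#(Z,Y)\bigr)
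\]
then specifies an operation that agrees with $\#^{-1}$ on numerals.

\emph{Step 3: the test.} By Steps 1 and 2, the truth value in $M$ of
$p(\#^{-1}n_1,\ldots,\#^{-1}n_k)$ is a specifiable function of $\vec n$, for
each $p\in V$. Let $R^M(n)=0$ if $M$ satisfies all the formulas enumerated by
the given index within $n$ steps, and $R^M(n)=1$ otherwise. The function $R$ is
primitive recursive in these truth value functions, uniformly in the index. So
we can compute a specification of $R\circ\rho$. Add to it the sentence
$G_{R\circ\rho}(X,0)$, and call the result $\Phi$. A set $M$ has exactly one
expansion satisfying $\Phi$ if $M\in Q$, and none otherwise.

Put $\Phi$ in clausal form, without introducing further symbols. Let $T_Q$ have
a choice pair for each new predicate and a denial for each clause. The claim
follows from the description of $\SM(P\cup T_Q)$ given before the lemma.
\end{proof}

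\begin{definition}[Representation]
A program $P'$ \emph{represents} a set $S$ of subsets of $B(V)$ if
$V\subseteq\pred(P')$ and restriction to $B(V)$ is a bijection from $\SM(P')$
onto $S$. It \emph{represents a program} $P$ if it represents $\SM(P)$, with
$V=\pred(P)$.
\end{definition}

\begin{corollary}\label{cor:represent}
From $V$ and an index of an effectively closed set $Q$ one can compute a
guess-and-check program that represents $Q$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:define} to the program made of one choice pair for each
predicate of $V$.
\end{proof}

\section{Lower bounds from failures of compactness}\label{sec:lower}

Our second operation adds a parameter to a program, as one does when a static
description is indexed by time points.

\begin{definition}[Replication]
The \emph{replication} $P^*$ of $P$ is obtained by replacing every atom
$p(\vec t\,)$ with $p^*(I,\vec t\,)$, where $I$ is one fixed variable that does
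not occur in $P$. We write $V^*$ for $\{p^*\mid p\in V\}$.
\end{definition}

The program $\ground(P^*)$ is a disjoint union of copies of $\ground(P)$, one
for each $t\in H$. So replication preserves finite recursion, and the members
of $\SM_{V^*}(P^*)$ can be identified with the families $(M_t)_{t\in H}$ of
members of $\SM_V(P)$.

The next theorem turns any r.e.\ failure of compactness into a device for
guessing arbitrarily large natural numbers.

\begin{theorem}\label{thm:lower}
Let $V\subseteq\pred(P)$, and suppose that $\SM_V(P)$ is not r.e.-compact.
\begin{enumerate}
\item Consistency of $P\cup T$, for an input test $T$ over $V$, is
$\Sigma^0_2$-hard.
\item Consistency of $P^*\cup T$, for an input test $T$ over $V^*$, is
$\Sigma^1_1$-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S=\SM_V(P)$. There is a computable sequence $F_0,F_1,\ldots$ of ground
formulas that is not satisfiable in $S$, although all its finite parts are. For
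$M\in S$, let $v(M)$ be the least $n$ with $M\not\models F_n$. The function $v$
is defined on all of $S$ and is unbounded. The formula
$E_n=\neg(F_0\wedge\cdots\wedge F_n)$ holds in $M\in S$ iff $v(M)\leq n$.

(1) A member $M$ of $S$ satisfies the r.e.\ set $\{\neg E_n\mid n\in W_e\}$ iff
$v(M)$ exceeds every element of $W_e$. Such an $M$ exists iff $W_e$ is finite.
Now apply Lemma~\ref{lem:define} and (R1).

(2) Let $E^i_n$ be the version of $E_n$ for the copy indexed by the numeral
$i$. Given a primitive recursive tree $U$, let $\Delta_U$ consist of the
formulas
\[
\neg\bigl(E^0_{n_0}\wedge\cdots\wedge E^{k-1}_{n_{k-1}}\bigr)
\]
such that $k\geq1$ and $U$ has no node $\sigma$ of length $k$ with
$\sigma(i)\leq n_i$ for all $i<k$. This condition is decidable, so $\Delta_U$
is r.e., uniformly in $U$.

A family $(M_t)$ of members of $S$ satisfies $\Delta_U$ iff, for each $k\geq1$,
the tree $U$ has a node $\sigma$ of length $k$ with $\sigma(i)\leq v(M_i)$ for
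all $i<k$. If such a family exists, these nodes form an infinite, finitely
branching subtree of $U$, which has an infinite branch by K\"onig's lemma.
Conversely, let $x$ be an infinite branch of $U$. Since $v$ is unbounded, we
can choose $M_i\in S$ with $v(M_i)\geq x(i)$ for each $i$. With arbitrary
members of $S$ in the remaining copies, this family satisfies $\Delta_U$. Now
apply Lemma~\ref{lem:define} and (R2).
\end{proof}

We next show that, when all predicates are visible, any failure of compactness
implies an r.e.\ one. Fix a computable increasing sequence
$R_0\subseteq R_1\subseteq\cdots$ of finite sets of rules with union
$\ground(P)$. For $A\in B(P)$ and $n\in\N$, consider the following property of
an interpretation $M$:
\begin{quote}
if $A\in M$, then every model $N\subseteq M$ of $R_n^M$ contains $A$.
\end{quote}
It depends only on the truth values of $A$ and of the atoms of $R_n$. Hence we
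can compute a ground formula $J(A,n)$ that expresses it. Note that $J(A,n)$
implies $J(A,n+1)$. These formulas play the role that proof schemes play for
normal programs \cite{MNR94,CMR13}.

\begin{lemma}\label{lem:justify}
A set $M$ is a stable model of $P$ iff it is a classical model of $\ground(P)$
and for every $A\in B(P)$ there is an $n$ with $M\models J(A,n)$.
\end{lemma}

\begin{proof}
The set $M$ is a model of $P^M$ iff it is a model of $\ground(P)$. Such a model
is minimal iff, for each $A\in M$, the propositional theory
$P^M\cup\{\neg A'\mid A'\notin M\}\cup\{\neg A\}$ is unsatisfiable. By
propositional compactness, this theory is unsatisfiable iff it remains so when
$P^M$ is replaced by some $R_n^M$.
\end{proof}

In particular, stability is an arithmetical property of $M$ and $P$. Thus
consistency is in $\Sigma^1_1$, and all our $\Sigma^1_1$-hardness results are
completeness results.

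\begin{lemma}\label{lem:compact}
If $\SM(P)$ is r.e.-compact, then it is compact. Moreover, it is then the set
of models of a set of ground formulas that is r.e.\ in a hyperarithmetical
function.
\end{lemma}

\begin{proof}
Fix $A\in B(P)$. By Lemma~\ref{lem:justify}, no stable model satisfies the
r.e.\ set $\{\neg J(A,n)\mid n\in\N\}$. By r.e.-compactness, the same is true
of some finite subset. As $J(A,n)$ implies $J(A,n+1)$, there is an $n$ such
that all stable models satisfy $J(A,n)$.

This last relation between $A$ and $n$ is $\Pi^1_1$. By (R3) there is a
hyperarithmetical function $b$ such that all stable models satisfy $J(A,b(A))$
for all $A$. By Lemma~\ref{lem:justify}, the stable models are then exactly the
classical models of
\[
\ground(P)\cup\{J(A,b(A))\mid A\in B(P)\}. \qedhere
\]
\end{proof}

\begin{theorem}[Gap theorem]\label{thm:gap}
Fix a program $P$. Consistency of $P^*\cup T$, for an input test $T$ for $P^*$,
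is hyperarithmetical if $\SM(P)$ is compact, and $\Sigma^1_1$-complete
otherwise.
\end{theorem}

\begin{proof}
If $\SM(P)$ is not compact, then it is not r.e.-compact by
Lemma~\ref{lem:compact}, and Theorem~\ref{thm:lower} applies. Suppose it is
compact. Take one copy, for each $t\in H$, of the formulas provided by
Lemma~\ref{lem:compact}. The resulting set $\Theta$ is r.e.\ in a
hyperarithmetical function $b$, and its models are the stable models of $P^*$.
By \eqref{eq:test}, $P^*\cup T$ is inconsistent iff some finite subset of
$\Theta\cup\Gamma_T$ is unsatisfiable. This condition is r.e.\ in $b$, hence
hyperarithmetical.
\end{proof}

No fixed level of the hyperarithmetical hierarchy bounds the compact case in
general. For each recursive ordinal $\alpha$ there is a finite program, over
suitable function symbols, with a unique stable model, of Turing degree
$0^{(\alpha)}$ \cite{MNR94}. Membership in that model is expressed by
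consistency with one ground denial.

\section{Maximality of finitely recursive programs}\label{sec:max}

We can now prove a converse of Theorem~\ref{thm:bbc}.

\begin{theorem}\label{thm:max}
For every program $P$, the following are equivalent:
\begin{enumerate}
\item the set of tests $T$ for $P$ such that $P\cup T$ is inconsistent is r.e.;
\item $\SM(P)$ is effectively closed;
\item $P$ is represented by a guess-and-check program;
\item $P$ is represented by a finitely recursive program.
\end{enumerate}
Moreover, a program as in (3) can be computed from $P$ and an index of the set
in (1).
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$ A co-r.e.\ problem is not $\Sigma^0_2$-hard. So $\SM(P)$ is
r.e.-compact by Theorem~\ref{thm:lower}, and compact by
Lemma~\ref{lem:compact}. It is therefore the set of models of the ground
skeptical consequences of $P$. A ground formula $F$ is such a consequence iff
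$P\cup T_Q$ is inconsistent, where $Q$ is the set of models of $\neg F$. Hence
these consequences are r.e., with an index computable from $P$ and an index for
(1).

$(2\Rightarrow3)$ This is Corollary~\ref{cor:represent}, which is also
effective.

$(3\Rightarrow4)$ Guess-and-check programs are finitely recursive.

$(4\Rightarrow1)$ Let $P'$ be finitely recursive and represent $P$. By
\eqref{eq:test}, $P\cup T$ is consistent iff $P'\cup T$ is. The latter program
is finitely recursive, so Theorem~\ref{thm:bbc} applies.
\end{proof}

\begin{corollary}[Maximality]\label{cor:max}
Let $\C$ be a class of programs that is closed under tests. If inconsistency is
semidecidable on $\C$, then there is an algorithm that maps each $P\in\C$ to a
normal finitely recursive program, in fact a guess-and-check program, that
represents $P$.
\end{corollary}

\begin{proof}
Given $P\in\C$, running the semidecision procedure on the programs $P\cup T$
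yields an index of the set in Theorem~\ref{thm:max}(1).
\end{proof}

The same conclusion holds if ground skeptical inference is semidecidable on
$\C$, because a program is inconsistent iff it skeptically entails falsity.

The corollary applies to the finitely recursive programs themselves: with
auxiliary predicates, both disjunction and unbounded recursion can be
eliminated from them. The auxiliary predicates in Theorem~\ref{thm:max} cannot
be avoided, as the next example shows.

\begin{example}\label{ex:aux}
Let $P$ consist of a choice pair for a unary predicate $q$ and the rule
\[
p(X)\leftarrow\naf p(s(X)),\naf q(X).
\]
Its stable models are the models of the formulas
$\bar q(t)\leftrightarrow\neg q(t)$ and
$p(t)\leftrightarrow(\neg p(s(t))\wedge\neg q(t))$, for $t\in H$. So $\SM(P)$
is effectively closed.

Suppose that a finitely recursive $P'$ has the same predicates and the same
stable models. Let $U$ be the finite set of atoms reachable from $p(0)$ in the
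dependency graph of $P'$, including $p(0)$. By the splitting theorem, the sets
$M\cap U$ with $M\in\SM(P)$ are stable models of one bottom program. Hence none
of them properly contains another.

Let $n$ be the largest numeral with $p(n)\in U$. Make $q$ false exactly on the
numerals $m\geq n$. There are two stable models with this choice: $p$
alternates on these numerals, starting with either truth value, and is false on
all other terms. Within $U$ the two models differ only on $p(n)$, a
contradiction.
\end{example}

Some strength is also required of the tests. For the language of numerals we
can locate the threshold exactly.

\begin{proposition}\label{prop:arity}
Suppose that the only function symbols are $0$ and a unary $s$.
Theorem~\ref{thm:max} remains true if the tests in (1) have choice predicates
of arity at most two. It fails if their arity is at most one.
\end{proposition}

\begin{proof}
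For the first claim it suffices to lower the arity of the new predicates in the
clauses $\Phi$ of Lemma~\ref{lem:define}. Add the sentences
$l(0,Z)\leftrightarrow\eq(Z,0)$, $r(0,Z)\leftrightarrow\eq(Z,0)$ and
\begin{align*}
l(N,X)\wedge r(N,0)&\rightarrow
 \bigl(l(s(N),Z)\leftrightarrow\eq(Z,0)\bigr)\wedge
 \bigl(r(s(N),Z)\leftrightarrow\eq(Z,s(X))\bigr),\\
l(N,X)\wedge r(N,s(Y))&\rightarrow
 \bigl(l(s(N),Z)\leftrightarrow\eq(Z,s(X))\bigr)\wedge
 \bigl(r(s(N),Z)\leftrightarrow\eq(Z,Y)\bigr).
\end{align*}
By induction, they force $l$ and $r$ to be the graphs of the two components of
the enumeration $(0,0),(0,1),(1,0),(0,2),\ldots$ of $\N^2$. Let $q$ be a new
predicate of arity $k\geq3$. Replace each occurrence $q(t_1,\ldots,t_k)$ in a
clause by $q'(N,t_3,\ldots,t_k)$, with $N$ a fresh variable, and add the
literals $\neg l(N,t_1)$ and $\neg r(N,t_2)$ to that clause. The Herbrand
models before and after this step correspond bijectively. Repeat until all new
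predicates are at most binary.

For the second claim, let $P$ consist of a choice pair for a unary $q$ and the
rule $\mathit{some}\leftarrow q(X)$. The set
$\{\mathit{some}\}\cup\{\neg q(n)\mid n\in\N\}$ shows that $\SM(P)$ is not
compact, so (2) fails. If the choice predicates of $T$ are at most unary, then
consistency of $P\cup T$ is expressed by a monadic second-order sentence about
$(\N,0,s)$. The truth of such sentences is decidable \cite{Buc62}.
\end{proof}

\section{A dichotomy and the largest semidecidable class}\label{sec:dichotomy}

Corollary~\ref{cor:max} bounds what a semidecidable class can express. To bound
the programs that it can contain, we add a third operation, which makes every
rule instance and every fact optional. Switches of this kind are familiar from
abduction and from debugging \cite{BGP07}.

\begin{definition}[Opening]
The \emph{opening} $P^\circ$ of $P$ is obtained as follows. To the body of each
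rule $r$, add a new atom $\mathit{on}_r(\vec X)$, where $\vec X$ lists the
variables of $r$. For each $p\in\pred(P)$, add the rule
$p(\vec X)\leftarrow\mathit{in}_p(\vec X)$, with distinct variables $\vec X$.
Finally, add choice pairs for all the new predicates $\mathit{on}_r$ and
$\mathit{in}_p$.
\end{definition}

Opening preserves finite recursion. By the splitting theorem, a stable model of
$P^\circ$ consists of an arbitrary choice for the new predicates together with
a stable model of $R\cup F$. Here $R\subseteq\ground(P)$ is the set of
instances that are switched on, and $F$ is the set of facts $p(\vec t\,)$ such
that $\mathit{in}_p(\vec t\,)$ is chosen.

For $Z\subseteq M$, we say that a ground rule $r$ \emph{supports $Z$ in $M$} if
\[
\body^+(r)\subseteq M\setminus Z,\qquad \body^-(r)\cap M=\emptyset,\qquad
\emptyset\neq\head(r)\cap M\subseteq Z.
\]
If $M$ is a model of $r$, this says exactly that $M\setminus Z$ violates the
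reduct of $r$ with respect to $M$. So \emph{a model $M$ of a set of ground
rules is stable iff each nonempty $Z\subseteq M$ is supported in $M$ by one of
the rules}. This is the unfounded set criterion of \cite{LRS97}.

\begin{definition}[Finitely founded programs]
A ground rule $r$ is \emph{usable for} an atom $A$ if
\[
A\in\head(r),\qquad \head(r)\cap\body^+(r)=\emptyset,\qquad
\body^-(r)\cap(\body^+(r)\cup\{A\})=\emptyset.
\]
A \emph{regress} of $P$ is a pair $(Y,M)$ with
$\emptyset\neq Y\subseteq M\subseteq B(P)$ such that each finite nonempty
$Z\subseteq Y$ is supported in $M$ by a rule of $\ground(P)$ that has a
positive body atom in $Y$. The program $P$ is \emph{finitely founded} if it has
no regress and, for each ground atom $A$, only finitely many rules of
$\ground(P)$ are usable for $A$.
\end{definition}

For example, $a\leftarrow q(X)$ has infinitely many instances usable for $a$,
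and $p(X)\leftarrow p(s(X))$ has the regress $Y=M=\{p(n)\mid n\in\N\}$. The
program of Example~\ref{ex:aux} is finitely founded.

\begin{proposition}\label{prop:closure}
The class of finitely founded programs contains all finitely recursive programs
and is closed under tests, replication and opening.
\end{proposition}

\begin{proof}
Let $P$ be finitely recursive. Each atom is then in the head of only finitely
many ground rules. Suppose that $(Y,M)$ is a regress. Pick $A\in Y$, and let
$Z$ be the finite set of atoms of $Y$ reachable from $A$, including $A$. A rule
that supports $Z$ has a head atom in $Z$. So any positive body atom that it has
in $Y$ lies in $Z$, which the definition of support forbids. This is a
contradiction.

Now let $P$ be finitely founded. In $P^*$, usable rules stay within one copy,
and a regress restricted to any copy that meets $Y$ is a regress of $P$. So
$P^*$ is finitely founded.

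Consider $P\cup T$ and $P^\circ$. An instance of a denial is never usable and
supports nothing, since its head occurs negated in its body. Each atom of a
choice pair heads a single ground rule, which has no positive body atom. A
usable switched rule of $P^\circ$ comes from a usable rule of $P$, and each
ground rule of $P$ arises from only finitely many substitutions. So each atom
has finitely many usable rules.

If $(Y,M)$ were a regress of either program, then applying the definition to
singletons would give $Y\subseteq B(P)$. The rules that witness the regress
have a positive body atom in $Y$, so they are instances of rules of $P$,
possibly with a switch. Erasing the switches shows that $(Y,M\cap B(P))$ is a
regress of $P$, a contradiction.
\end{proof}

The two lemmas below show that $P$ is finitely founded iff $\SM(P^\circ)$ is
compact, and that in this case compactness is automatically effective.

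\begin{lemma}\label{lem:upper}
If $P$ is finitely founded, then $\SM(P)$ is effectively closed, with an index
computable from $P$.
\end{lemma}

\begin{proof}
\emph{Claim 1: a model $M$ of $\ground(P)$ is stable iff each finite nonempty
$Z\subseteq M$ is supported in $M$.}

Suppose that the finite sets are supported but some nonempty $Y\subseteq M$ is
not. A rule that supports a finite $Z\subseteq Y$ and does not support $Y$ must
have a positive body atom in $Y$. So $(Y,M)$ is a regress, a contradiction. The
other direction is immediate.

\emph{Claim 2: the finite set of rules usable for $A$ can be computed from $P$
and $A$.}

For each rule $r$ of $P$ and each head atom of $r$ that matches $A$, form the
instance $r\theta$ under the matching substitution. If $r\theta$ is ground,
check it directly. We show that a nonground $r\theta$ has no instance usable
for $A$, so that it can be discarded.

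Usability of an instance of $r\theta$ requires only that finitely many pairs of
atoms be distinct. Suppose that some instance is usable. Then the two atoms of
each pair already differ in $r\theta$. Given two different atoms and a variable
$X$, at most one ground term makes them identical when substituted for $X$.
Indeed, at a topmost position where they disagree, one atom must have $X$ and
the other must have that very ground term. Since $H$ is infinite, we can ground
the variables one at a time, avoiding finitely many terms at each step, and
keep all pairs distinct (compare the independence of disequations in
\cite{LMM88}). This gives infinitely many rules usable for $A$, a
contradiction. Claim 2 follows.

A rule that supports $Z$ in $M$ is usable for each of its head atoms in $M$,
and these atoms belong to $Z$. By Claim 2, for each finite nonempty $Z$ we can
therefore compute a ground formula that holds in $M$ iff $Z\not\subseteq M$ or
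$Z$ is supported in $M$. By Claim 1, $\SM(P)$ is the set of models of these
formulas together with $\ground(P)$.
\end{proof}

\begin{lemma}\label{lem:open}
If $P$ is not finitely founded, then $\SM(P^\circ)$ is not compact.
\end{lemma}

\begin{proof}
Suppose first that infinitely many ground rules $r$ are usable for
$A=p(\vec t\,)$. For each of them, $\body^+(r)\cup\{A\}$ is a stable model of
$r$ together with the facts $\body^+(r)$. Indeed, it is a model, every subset
that contains a fact is supported by that fact, and $\{A\}$ is supported by
$r$. Hence $P^\circ$ has a stable model in which $A$ is true,
$\mathit{in}_p(\vec t\,)$ is false, and the only true switch is one that
belongs to $r$. Different rules have different switches. So every finite subset
of
\[
\{A,\ \neg\mathit{in}_p(\vec t\,)\}\cup
\{\neg o\mid o\text{ is a ground $\mathit{on}$-atom}\}
\]
is satisfiable in $\SM(P^\circ)$. The whole set is not, because it leaves no
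rule or fact that derives $A$.

Suppose next that $(Y,M)$ is a regress. Let $R$ be the set of ground rules of
$P$ that have a head atom in $M$ and a positive body atom in $Y$. Then $M$ is a
model of $R$, and $R$ contains all the rules that witness the regress. For
$Z\subseteq Y$, let $N_Z$ be the interpretation of $P^\circ$ that switches on
exactly the rules of $R$, chooses exactly the facts $M\setminus Z$, interprets
the companion predicates as complements, and agrees with $M$ on $B(P)$.

If $Z$ is finite, then $N_Z$ is stable. Indeed, a nonempty subset of $M$ either
contains a chosen fact or is a finite subset of $Y$, and it is supported in
both cases. But $N_Y$ is not stable, since no rule of $R$ and no fact of
$M\setminus Y$ supports $Y$. Any finitely many literals true in $N_Y$ are true
in $N_Z$ for a sufficiently large finite $Z$. So the literals true in $N_Y$
witness a failure of compactness.
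\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\C$ be a nonempty class of programs that is closed under tests,
replication and opening.
\begin{enumerate}
\item If all members of $\C$ are finitely founded, then inconsistency and
ground skeptical inference are semidecidable and r.e.-hard on $\C$.
\item Otherwise, consistency is $\Sigma^1_1$-complete on $\C$.
\end{enumerate}
In particular, the finitely founded programs form the largest class that is
closed under the three operations and has semidecidable inconsistency.
\end{theorem}

\begin{proof}
(1) Given $P\in\C$, use Lemma~\ref{lem:upper} to enumerate a set $\Theta$ of
ground formulas whose models are the stable models of $P$. A ground formula $F$
is a skeptical consequence iff some finite subset of $\Theta\cup\{\neg F\}$ is
unsatisfiable. Inconsistency is the case in which $F$ is falsity.

For hardness, fix $P\in\C$. Its opening is consistent, as we may choose no
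rules and no facts. Let $Q_e$ be empty if the $e$-th machine halts, and the set
of all interpretations otherwise. It is effectively closed, uniformly in $e$.
The program $P^\circ\cup T_{Q_e}$ belongs to $\C$ and is inconsistent iff the
machine halts.

(2) Let $P\in\C$ not be finitely founded. All the programs $(P^\circ)^*\cup T$
belong to $\C$. Their consistency is $\Sigma^1_1$-complete by
Lemma~\ref{lem:open} and Theorem~\ref{thm:gap}.

The last statement now follows from Proposition~\ref{prop:closure}.
\end{proof}

For normal programs, the largest class has a description that resembles finite
recursion. A \emph{descent from} $A_0$ is a nonempty sequence of ground rules
$r_0,r_1,\ldots$, with heads $A_0,A_1,\ldots$, such that:
\begin{enumerate}
\item $A_{i+1}\in\body^+(r_i)$ for all consecutive rules $r_i,r_{i+1}$;
\item $A_i\notin\body^+(r_j)$ whenever $i\leq j$;
\item no head or positive body atom of the sequence occurs negated in the
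sequence.
\end{enumerate}

\begin{proposition}\label{prop:descent}
A normal program is finitely founded iff there are only finitely many finite
descents from each ground atom.
\end{proposition}

\begin{proof}
The descents of length one are the usable rules, and each rule of a descent is
usable for its head. So we may assume that each atom has finitely many usable
rules. The finite descents from an atom then form a finitely branching tree. By
K\"onig's lemma, it remains to prove that an infinite descent exists iff a
regress does.

Given an infinite descent, let $Y$ be its set of heads, and let $M$ consist of
$Y$ and all its positive body atoms. The heads are pairwise distinct by
conditions 1 and 2. A finite nonempty $Z\subseteq Y$ is supported in $M$ by
$r_j$, where $j$ is the largest index with $A_j\in Z$. This rule has the
positive body atom $A_{j+1}\in Y$. So $(Y,M)$ is a regress.

Conversely, let $(Y,M)$ be a regress. Call a rule a \emph{candidate} for
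$A\in Y$ if it is usable for $A$, its body is true in $M$, and it has a
positive body atom in $Y$. Each atom has finitely many candidates. Given a
finite $Z\subseteq Y$, choose a rule that witnesses the regress condition for
$Z$, assign it to its head, remove the head from $Z$, and repeat. This assigns
a candidate to each atom of $Z$, and the positive edges of the assigned rules
form no cycle within $Z$. By propositional compactness, candidates can be
assigned to all atoms of $Y$ so that their positive edges form no cycle. Start
anywhere in $Y$ and follow these edges inside $Y$. The rules encountered form
an infinite descent: acyclicity gives condition 2, and truth in $M$ gives
condition 3.
\end{proof}

\section{Hidden predicates}\label{sec:hidden}

In Sections~\ref{sec:max} and~\ref{sec:dichotomy}, tests could mention every
predicate of the program. In a modular language, a program may instead export
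only a set $V$ of \emph{visible} predicates. Theorem~\ref{thm:lower} still
applies, and yields a weaker form of maximality.

\begin{theorem}\label{thm:hiddenweak}
Let $V\subseteq\pred(P)$. Inconsistency of $P\cup T$, for input tests $T$ over
$V$, is semidecidable iff there is a guess-and-check program $P'$ with
$V\subseteq\pred(P')$ such that $P$ and $P'$ are consistent with exactly the
same tests over $V$.
\end{theorem}

\begin{proof}
The ``if'' part follows from Theorem~\ref{thm:bbc}. For the converse, let
$S=\SM_V(P)$, which is r.e.-compact by Theorem~\ref{thm:lower}. As in the proof
of Theorem~\ref{thm:max}, the set $\Theta$ of ground formulas over $V$ that
hold throughout $S$ is r.e. Let $P'$ represent the set of models of $\Theta$.
This set includes $S$, so $P'\cup T$ is consistent whenever $P\cup T$ is.

Suppose that $P'\cup T$ is consistent, so that $\Theta\cup\Gamma_T$ is
satisfiable. Each finite subset of $\Gamma_T$ is then satisfiable in $S$, for
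otherwise the negation of its conjunction would be in $\Theta$. By
r.e.-compactness and \eqref{eq:test}, $P\cup T$ is consistent.
\end{proof}

However, the visible parts of the stable models need no longer be those of any
finitely recursive program. Below we identify $H$ with $\N$ through the
bijection $\#$. We use the fact that every r.e.\ relation on $H$ is the
extension of a predicate in the least model of a normal program without
negation, over the same function symbols \cite{AN78}.

\begin{example}\label{ex:halting}
Take a program without negation in whose least model the predicate $k$ denotes
a noncomputable r.e.\ set $K\subseteq H$. Let $P$ extend it with a choice pair
for $q$ and the rules
\[
\mathit{diff}\leftarrow q(X),\naf k(X)\qquad
\mathit{diff}\leftarrow k(X),\naf q(X)\qquad
d\leftarrow\naf d,\naf\mathit{diff}.
\]
Let $V=\{q\}$. The possible extensions of $q$ are all the subsets of $H$ except
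$K$. So $\SM_V(P)$ is not compact. By contrast, $\SM_V(P')$ is compact for
every finitely recursive $P'$, because $\SM(P')$ is.

Nevertheless, inconsistency with tests over $V$ is semidecidable. If an r.e.\
set of ground formulas has exactly one model, then that model is computable. So
a satisfiable $\Gamma_T$ always has a model other than $K$. Hence $P\cup T$ is
inconsistent iff $\Gamma_T$ is unsatisfiable.
\end{example}

Thus hiding does increase expressive power without destroying semidecidability.
Our last result shows that such extensions cannot all be admitted at once.

A set $X$ is \emph{computably dominated} if every total function computable
from $X$ is bounded by a computable function. Let $D_1$ be the class of sets
computable from the halting problem, and $D_2$ the class of computably
dominated sets. Both classes are arithmetical and closed downward under Turing
reducibility. Every nonempty effectively closed class of subsets of $\N$ meets
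$D_1$ and meets $D_2$ \cite{JS72}, whereas $D_1\cap D_2$ is the class of
computable sets \cite{MM68}.

\begin{theorem}\label{thm:incompatible}
There are normal programs $P_1$ and $P_2$, with disjoint sets of predicates and
with visible unary predicates $q_1$ and $q_2$, such that:
\begin{enumerate}
\item for $i=1,2$, inconsistency of $P_i^*\cup T$, for input tests $T$ over
$\{q_i^*\}$, is semidecidable;
\item consistency of $P_1^*\cup P_2^*\cup T$, for input tests $T$ over
$\{q_1^*,q_2^*\}$, is $\Sigma^1_1$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Write an arithmetical definition of $D_i$ as a sentence $\varphi_i$ in the
predicate $q_i$, equality, and the graphs of addition and multiplication, using
only $\neg$, $\wedge$ and $\exists$. Let $P_i$ contain a choice pair for $q_i$
and rules without negation that define the three fixed relations. For each
compound subformula $\psi$, introduce a predicate $p_\psi$ on its free
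variables, and define it by one rule. According to whether $\psi$ is
$\neg\chi$, $\chi\wedge\chi'$ or $\exists Y\chi$, the body of this rule is
$\naf p_\chi$, or $p_\chi,p_{\chi'}$, or $p_\chi$, with the appropriate
arguments. Atomic subformulas stand for themselves. Finally, add a denial that
requires $p_{\varphi_i}$. By repeated splitting, the extensions of $q_i$ in the
stable models of $P_i$ are exactly the members of $D_i$.

(1) The models of $\Gamma_T$ form an effectively closed class of subsets of
$H\times H$. If this class is nonempty, then it has a member whose code lies in
$D_i$. Each column of that member is computable from it, and so belongs to
$D_i$. The member is therefore the extension of $q_i^*$ in a stable model of
$P_i^*$. By \eqref{eq:test}, $P_i^*\cup T$ is inconsistent iff $\Gamma_T$ is
unsatisfiable, which is semidecidable.

(2) Let $U,U'\subseteq H$ be disjoint r.e.\ sets that no computable set
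separates. Consider the r.e.\ set of formulas
\[
\{q_1(t)\mid t\in U\}\cup\{\neg q_1(t)\mid t\in U'\}\cup
\{q_1(t)\leftrightarrow q_2(t)\mid t\in H\}.
\]
Any finite part of it is satisfied by giving $q_1$ and $q_2$ the same finite
extension, and finite sets belong to both classes. A stable model of
$P_1\cup P_2$ that satisfied all of it would provide a separating set in
$D_1\cap D_2$, hence a computable one. So $\SM_{\{q_1,q_2\}}(P_1\cup P_2)$ is
not r.e.-compact, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Other compact and decidable fragments}\label{sec:related}

The compactness theorem of \cite{BBC09} is stated in terms of \emph{unstable
kernels}. These are inconsistent sets of ground rules that contain, with each
of their atoms, all the ground rules having that atom in the head. We have used
a semantic form of compactness because the existence of finite kernels leaves
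no room for extension. Suppose that $P$ is consistent and that $A$ reaches
infinitely many atoms. Add two denials, one forbidding $A$ and one forbidding
$\naf A$. The result is inconsistent. By the splitting theorem, every unstable
kernel contains one of the two denials, and is therefore infinite. Further
forms of compactness, based on finite subprograms, are studied in \cite{MR07}.

The work closest to ours is that of Marek, Nerode and Remmel \cite{MNR94} and
of Cenzer, Marek and Remmel \cite{CMR13}. They give effective,
degree-preserving correspondences between the stable models of finite normal
programs and the branches of recursive trees. In \cite{CMR13}, bounded trees
are related to programs with the finite support property, and recursively
bounded trees to programs with its recursive version.
Corollary~\ref{cor:represent} is a variant of these representation results,
with a more restricted target class. Those papers start from a given property
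of programs and determine its complexity. Here we start from an upper bound on
the complexity of an arbitrary class closed under tests, and derive compactness
and a translation. To our knowledge, this converse has not been proved before.
Programs with the recursive finite support property need not be finitely
founded, as the single rule $a\leftarrow q(X)$ shows. That class is not closed
under opening.

Gerlach, Carral and Hecher \cite{GCH24} obtain $\Sigma^1_1$-hardness from
Harel's recurring tiling problem \cite{Har86}, by means of specific rules that
force an event to occur infinitely often. The proof of
Theorem~\ref{thm:lower}(2) also combines infinitely many finite but unbounded
guesses. What Theorem~\ref{thm:gap} adds is that every program with a
noncompact set of stable models can supply these guesses.

Lee and Meng \cite{LM11} prove that the loop formulas of finite sets of atoms
characterize stability under a boundedness condition, which excludes positive
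paths through infinitely many true atoms. Their bounded programs include the
finitely recursive ones. The formulas in Lemma~\ref{lem:upper} are such loop
formulas, and Lemma~\ref{lem:open} supplies a matching necessary condition.
Finitely founded programs need not be bounded. For instance,
\[
p(X)\leftarrow p(s(X)),\,q(X),\,\naf q(s(X))
\]
has infinite positive paths, but no descent with more than one rule.

Finally, \cite[Section 7]{BBC09} asks whether the decidability of FDNC programs
\cite{SE07} can be generalized through \emph{regular module sequences}. A
module sequence adds, for each ground head atom in turn, the rules on which
that atom depends. It is informally called regular if, eventually, each added
slice is isomorphic to an earlier one. Corollary~\ref{cor:max} shows that this
condition alone is not enough. In a guess-and-check program, list the head of
each ground denial after the other atoms of its body. Every slice is then
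empty, a ground choice pair, or a single ground denial, so there are finitely
many slices up to renaming of atoms. Yet these programs effectively represent
all finitely recursive programs. A decidability criterion must therefore also
restrict how the slices are connected.

\section{Conclusions}\label{sec:concl}

We have studied the limits of the semidecidability theorem for finitely
recursive programs, among finite disjunctive programs over a fixed infinite
Herbrand universe. We proved that: (i) up to auxiliary predicates, no class
that is closed under tests and has semidecidable inconsistency is more
expressive (Corollary~\ref{cor:max}); (ii) once replication is also available,
any single program with a noncompact set of stable models makes consistency as
hard as in the unrestricted case (Theorem~\ref{thm:gap}); (iii) if opening is
available as well, no intermediate complexity occurs, and the finitely founded
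programs form the largest semidecidable class (Theorem~\ref{thm:dichotomy}).

Each qualification in (i) is needed. The result fails without auxiliary
predicates (Example~\ref{ex:aux}), with unary choice predicates
(Proposition~\ref{prop:arity}), and with hidden predicates
(Example~\ref{ex:halting}). In the last case there are even incompatible
semidecidable extensions (Theorem~\ref{thm:incompatible}).

Two questions remain open. Without replication, noncompactness gives
$\Sigma^0_2$-hardness, and we do not know whether consistency of $P\cup T$, for
a fixed $P$, must be either hyperarithmetical or $\Sigma^1_1$-complete.
Moreover, our procedure for finitely founded programs enumerates ground loop
formulas. It would be useful to have a goal-directed calculus for this class,
in the spirit of the skeptical resolution used in \cite{BBC09}.

\end{document}
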